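# The complexity of tuning smoothing splines for discontinuous signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** A smoothing spline with discontinuities has two parameters, a stiffness and a jump penalty. A single fit can be computed exactly and quickly, but the cross validation score used to choose the parameters is discontinuous, and it has so far been minimized only heuristically. We determine the complexity of minimizing it globally. The results hold for splines of every order, including the univariate Mumford–Shah model and the cubic model of Storath and Weinmann. As the parameters vary, $N$ data points produce $N^{\Theta(\log N)}$ different discontinuity sets in the worst case. The optimal score can be computed exactly in time $N^{O(\log N)}$. Under the exponential time hypothesis it cannot be approximated in time $N^{o(\log N)}$, even within a factor $2^N$. Noise removes this obstruction: for an arbitrary signal with Gaussian errors, the exact algorithm runs in expected polynomial time, provided that the mesh ratio, the ratio of the error levels and the signal-to-noise ratio are polynomially bounded. We also prove that the global minimizer satisfies an oracle inequality with leading constant one.

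## 1 Introduction

Consider noisy samples $y_i=g(x_i)+\delta_i\xi_i$ of a function $g$ at sites $x_1<\dots<x_N$, with error levels $\delta_i>0$. If $g$ is smooth apart from jumps at unknown places, a natural estimate is a minimizer $(\hat f_{p,\gamma},\hat J_{p,\gamma})$ of

$$
p\sum_{i=1}^N\Big(\frac{y_i-f(x_i)}{\delta_i}\Big)^2+(1-p)\int_{[x_1,x_N]\setminus J}\big(f^{(m)}(t)\big)^2dt+\gamma|J| . \tag{1}
$$

Here $J$ is a finite set of breaks between the sites, $p\in(0,1)$ is the stiffness parameter, and $\gamma>0$ is the jump penalty. For $m=1$ this is the univariate model of Mumford and Shah (1989). For $m=2$ it is the weak rod of Blake and Zisserman (1987) without creases. Storath and Weinmann (2024) call the latter estimate a *cubic smoothing spline with discontinuities* (CSSD) and compute it in $O(N^2)$ time.

The parameters are chosen by cross validation. Let $V_1,\dots,V_K$ be disjoint, nonempty, proper subsets of the indices, and let $\hat f^{-k}_{p,\gamma}$ be the estimate from the data outside $V_k$. The score is

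$$
\mathrm{CV}(p,\gamma)=\frac1N\sum_{k=1}^K\sum_{i\in V_k}\Big(\frac{y_i-\hat f^{-k}_{p,\gamma}(x_i)}{\delta_i}\Big)^2 . \tag{2}
$$

This covers hold-out validation ($K=1$), $K$-fold cross validation and leave-one-out cross validation.

The score can jump whenever one of the $K$ discontinuity sets changes. Storath and Weinmann search for its minimum by simulated annealing and the Nelder–Mead method. They note that this is slow and need not find the global minimum, and parameter selection comes first in their list of open problems. Behind this problem lies a structural question: how many of the $2^{N-1}$ possible discontinuity sets occur as $(p,\gamma)$ varies? We answer this question and determine how hard it is to minimize (2).

### 1.1 Prior and related work

For fixed $p$, the dependence on $\gamma$ is well understood. The number of breaks is monotone in $\gamma$, so at most $N$ solutions occur, and all can be computed efficiently (Winkler and Liebscher, 2002; Friedrich et al., 2008; Haynes et al., 2017). Volz, Storath and Weinmann (2023) use this structure to minimize a rolling cross validation score exactly, in a piecewise regression model with one linear penalty. These arguments do not apply to $p$. We know of no earlier nontrivial bound on the number of solutions along $p$, even for $m=1$.

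Other models have been studied from this viewpoint. The lasso path can have exponentially many pieces (Mairal and Yu, 2012), but has polynomially many after a random perturbation (Li and Singer, 2018). Sharma (2026) proves weak NP-hardness and inapproximability for the validation-based choice of a regularization parameter in a different model, together with an expected polynomial bound under Gaussian assumptions. Stephenson et al. (2021) study multiple local minima of the score for ridge regression. Cory-Wright and Gómez (2023) compute local minimizers for sparse ridge regression, which also has two parameters. Feng and Simon (2019) prove oracle inequalities for global minimizers of a validation loss, and point out that such minimizers are generally unavailable in practice.

Our worst-case methods come from parametric shortest paths. With freely chosen affine edge weights, the shortest path in a graph with $n$ vertices changes at most $n^{O(\log n)}$ times (Gusfield, 1980). This is sharp (Carstensen, 1983; Mulmuley and Shah, 2001), even for planar graphs (Gajjar and Radhakrishnan, 2019). Lemma 1 adapts Gusfield's halving argument. The recursive construction in Lemma 5 follows the three lower bounds, and its use of convex step costs is close to the planarization of Gajjar and Radhakrishnan. Polynomial bounds are known for such problems when the weights are perturbed independently (Beier and Vöcking, 2004; Nikolova et al., 2006).

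Neither these lower bounds nor these average-case bounds apply directly to (1). Its roughly $N^2/2$ segment energies are quadratic forms in only $N$ numbers, and they are rational functions of $p$ of high degree. They cannot be chosen or perturbed independently.

### 1.2 Contribution

For every fixed order $m\ge1$ we prove the following.

*(i) The number of solutions.* At most $N^{O(\log N)}$ discontinuity sets occur in the whole parameter plane (Lemma 1). There are equidistant, unweighted data for which $N^{\Omega(\log N)}$ occur at a single value of $\gamma$ (Theorem 7).

*(ii) The complexity of tuning.* The infimum of (2) can be computed exactly in time $N^{O(\log N)}$ (Theorem 2). Under the exponential time hypothesis, the order of this exponent is optimal, even for approximation within a factor $2^N$ (Theorem 8).

*(iii) Noisy data.* With Gaussian errors and polynomially bounded scales, the same algorithm takes expected polynomial time (Theorem 3). No smoothness of $g$ is assumed. The global minimizer does not overfit, whatever the signal and the design (Theorem 4).

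There are two main new tools. The first shows that the spline energies of one scalar signal can reproduce, to any accuracy, an arbitrary parametric shortest path problem on a lattice (Lemma 6). The second is an inequality that bounds the expected number of solutions by a polynomial multiple of its own square root (Section 2.4).

## 2 Exact minimization of the cross validation score

### 2.1 Reformulation and conventions

We assume $N>m$. The letters $c,C$, when used as constants, denote positive numbers that depend only on $m$ and may change from line to line.

As in Storath and Weinmann (2024), breaks are placed at midpoints of adjacent sites. We identify $J$ with a subset of $\{1,\dots,N-1\}$, where $q\in J$ means a break between $x_q$ and $x_{q+1}$. The set $J$ cuts the indices into segments $\{l:r\}$.

On each segment the estimate is the natural smoothing spline of degree $2m-1$, continued beyond the outer sites by polynomials of degree less than $m$. On a segment with at most $m$ sites we use the interpolating polynomial of least degree. At a break we use the mean of the one-sided limits. Among tied minimizers we select the one with the least value of $\sum_{q\in J}2^q$. This is the rule of Storath and Weinmann, which prefers the longest last segment.

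Let $\Delta$ be the $(N-m)\times N$ matrix of $m$-th divided differences, multiplied by $m!$. For the samples of a function $f$ we have $(\Delta f)_b=\int M_bf^{(m)}$, where $M_b$ is the B-spline with knots $x_b,\dots,x_{b+m}$ and integral one (de Boor, 1978). Put

$$
u=\Delta y,\qquad S=\Delta\,\mathrm{diag}(\delta_i^2)\,\Delta^T,\qquad R=\Big(\int M_bM_{b'}\Big)_{b,b'},\qquad T(p)=(1-p)S+pR .
$$

Let $A=A(J)$ be the set of $b$ for which $\{b:b+m\}$ lies in one segment. For fixed $J$, the residuals and $f^{(m)}$ are constrained only by the equations $(\Delta(y-f))_b+\int M_bf^{(m)}=u_b$ for $b\in A$. Solving this minimum norm problem as in Reinsch (1967), we find that the minimum of (1) over $f$ is $p(1-p)e_J(p)+\gamma|J|$, where

$$
e_J(p)=u_A^T\,T(p)_{AA}^{-1}\,u_A,\qquad y-f=(1-p)\,\mathrm{diag}(\delta_i^2)\,\Delta_A^T\,T(p)_{AA}^{-1}\,u_A . \tag{3}
$$

The matrix $T(p)_{AA}$ is block diagonal, so $e_J$ is the sum of terms $e_I$ over the segments $I$. By (3), $e_J$ and the value of the spline at any fixed point are rational functions of $p$ of degree at most $N$. Their common denominator $\det T(p)_{AA}$ is positive on $[0,1]$.

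An *operation* is an arithmetic operation, a comparison, or the determination of the real roots of a univariate polynomial. For rational input we also give bounds in bit operations.

### 2.2 Reduction of the parameter plane to finitely many cells

**Fixing the number of breaks.** For the data on $\{l:r\}$, let $F_{l,r,j}(p)$ be the minimum of $e_J(p)$ over all sets with exactly $j$ breaks. Let $J_{l,r,j}(p)$ be the minimizer selected by the tie rule. Let $Z$ be the set of $p\in(0,1)$ at which some $J_{l,r,j}$ is not locally constant, and put

$$
\nu=1+|Z| .
$$

Every $\hat J_{p,\gamma}$ equals $J_{1,N,j}(p)$ for some $j$. Hence at most $2N\nu$ discontinuity sets occur in the parameter plane.

Both the energy and the tie rule are additive. For $j=j'+j''+1$ we therefore have

$$
J_{l,r,j}=J_{l,q,j'}\cup\{q\}\cup J_{q+1,r,j''}\quad\text{for some }q . \tag{4}
$$

We compute the table of all $J_{l,r,j}(\cdot)$ in stages. Stage $s$ treats all $j<2^s$, using (4) with $|j'-j''|\le1$.

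**Lemma 1.** *We have $\nu\le(3N^6)^{\lceil\log_2N\rceil}$, and the table can be computed with $N^C\nu$ operations. In particular, $\hat J_{p,\gamma}$ takes at most $N^{C\log N}$ values.*

All proofs are collected in Appendix A.

**Restoring the jump penalty.** Compute the table for each of the $K$ training sets, and overlay the subdivisions of $(0,1)$. A *piece* is a point or an open interval of a subdivision. On each piece, the optimal energy $F^k_j(p)$ of training set $k$ with $j$ breaks is a single rational function. The selected number of breaks is determined by the position of $\gamma/(p(1-p))$ relative to the thresholds

$$
\frac{F^k_j(p)-F^k_{j'}(p)}{j'-j},\qquad j<j' . \tag{5}
$$

Subdivide further at the isolated points where a threshold vanishes or two thresholds agree. Over each new piece, the thresholds cut the range $\gamma>0$ into points and intervals in a fixed order. We call the resulting subsets of the parameter plane *cells*. All $K$ discontinuity sets are constant on a cell.

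### 2.3 Overall algorithm and computational effort

On a cell, the score is a rational function of $p$ alone, with no pole in $[0,1]$. We evaluate it at the endpoints of the piece and at its critical points, and take the least value over all cells. This gives the infimum of (2). It also gives a minimizer or, if there is none, a cell and an endpoint at which the infimum is approached.

**Theorem 2.** *Let $\nu_k$ be the value of $\nu$ for training set $k$. The algorithm computes $\inf_{p,\gamma}\mathrm{CV}(p,\gamma)$ exactly with $N^C\sum_k\nu_k$ operations. For rational input, its running time is at most $N^{C\log N}$ times a polynomial in the bit length.*

### 2.4 Noisy data

Now let the $\xi_i$ be independent standard normal variables. The sites, the folds and the function $g$ are fixed but arbitrary.

At a point of $Z$, two discontinuity sets tie, and some divided difference $u_b$ enters the energy of only one of them. Solving the tie for $u_b$ gives an equation $u_b=\phi(p)\pm\sqrt{h(p)}$ whose right-hand side does not involve $u_b$. The expected number of solutions is controlled by the total variation of this right-hand side.

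The square root is the difficulty, since $h$ might oscillate near zero very often. However, $h$ is built from entries of the same table, so it has at most $CN\nu$ monotone pieces. This leads to an inequality of the form $\mathbb E\nu\le1+\Lambda^C\sqrt{\mathbb E\nu}$.

**Theorem 3.** *Let $\Lambda\ge N$ be an upper bound for the three ratios*

$$
\frac{\max_i(x_{i+1}-x_i)}{\min_i(x_{i+1}-x_i)},\qquad\frac{\max_i\delta_i}{\min_i\delta_i},\qquad\max_i\frac{|g(x_i)|}{\delta_i}.
$$

*Then $\mathbb E\nu\le\Lambda^C$, and the algorithm of Theorem 2 needs at most $\Lambda^C$ operations in expectation.*

Random sites and random folds that are independent of the noise are covered by conditioning.

A global search over so many cells might be expected to overfit the held-out data. To show that it does not, consider the loss that the score estimates:

$$
\mathcal L(p,\gamma)=\frac1N\sum_{k=1}^K\sum_{i\in V_k}\Big(\frac{g(x_i)-\hat f^{-k}_{p,\gamma}(x_i)}{\delta_i}\Big)^2 .
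$$

Combining Lemma 1 with the usual conditioning argument for held-out data (see Arlot and Celisse, 2010) gives the following result. It needs no assumption on $g$ or on the design.

**Theorem 4.** *Let $(\hat p,\hat\gamma)$ be a measurable choice of parameters with $\mathrm{CV}(\hat p,\hat\gamma)\le\inf\mathrm{CV}+1/N$. Then*

$$
\big(\mathbb E\,\mathcal L(\hat p,\hat\gamma)\big)^{1/2}\le\Big(\mathbb E\inf_{p,\gamma}\mathcal L(p,\gamma)\Big)^{1/2}+C\sqrt{K/N}\,\log N .
$$

For fixed $K$, the squared remainder is negligible compared with the nonparametric rate $N^{-2m/(2m+1)}$.

## 3 Lower bounds for parameter selection

We proceed in three steps. We construct a lattice path problem whose solution displays the digits of its parameter. We realize this problem by a signal. Finally, we add held-out points that test whether the digits form a clique in a given graph.

### 3.1 Lattice paths that display the digits of a parameter

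A *lattice path* of length $M$ is a sequence $b=(b_0,\dots,b_M)$ with $b_0=0$ and steps $s_i=b_i-b_{i-1}\in\{0,1\}$. An *edge cost* is a function $\alpha(b)=\sum_i\alpha_i(b_{i-1},b_i)$ given by tables $\alpha_i$. Its norm is the largest modulus of a table entry.

Given edge costs $\alpha$ and $\beta$, a path is *$\varepsilon$-optimal at $t$* if it minimizes $\alpha+t\beta$ up to an additive error $\varepsilon$. It *passes the checkpoint* $(i,v)$ if $b_i=v$.

**Lemma 5.** *Let a graph on $\{1,\dots,n\}$ and integers $k\ge2$, $t_*\ge1$ be given. There are a length $M$ with $n\le M\le2^k(kn)^C$, checkpoints including one at time $M$, rational edge costs $\alpha,\beta$ of norm at most one, and a rational $\varepsilon\in(0,1]$ with the following properties.*

1. *For each $d\in\{1,\dots,n\}^k$, exactly one path is $\varepsilon$-optimal at $t_d=\sum_{j=1}^kd_j(16n)^{-j}$. These $n^k$ paths are distinct. If $d_1,\dots,d_k$ form a $k$-clique, the path passes all checkpoints.*
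2. *If a path is $\varepsilon$-optimal at some $t\in[0,t_*]$ and passes all checkpoints, then the graph has a $k$-clique.*

*The length $M$ does not depend on $t_*$, and the construction takes time polynomial in $M$ and $\log t_*$.*

### 3.2 Realizing edge costs by spline energies

Let $x_i=i$ and $\delta_i=1$. Put $\mu=p/(1-p)$ and $\kappa=\gamma/p$. After division by $p$ and minimization over $f$, the functional (1) takes the form $E_J(\mu)+\kappa|J|$.

Our signal consists of long blocks with values alternating between $1$ and $-1$. They are separated by short corridors with values near zero. An optimal set has one break in each corridor, and the positions of these breaks play the role of the heights of a path.

The fit on a block couples the two neighbouring positions, and this coupling forces the steps to lie in $\{0,1\}$. Small changes of the corridor values set the constant costs $\alpha$. Spikes inside the blocks set the slopes $\beta$. The spikes are orthogonal to polynomials of degree less than $m$, so they influence the choice of breaks only when $\mu>0$.

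**Lemma 6.** *For each $M\ge1$ there are integers $P,N$ with $5M\le P\le N\le(2M)^C$, and an injective map $b\mapsto J(b)$ from lattice paths of length $M$ to discontinuity sets, with the following property.*

*Let $\alpha,\beta$ be rational edge costs of norm at most one, let $\varepsilon\in(0,1]$ be rational, and let $t_*\ge1$ be an integer. Put $\mu_0=\varepsilon t_*^{-2}N^{-4m-3}$. One can compute $y\in\mathbb Q^N$ in polynomial time such that, for all $t\in(0,t_*]$ and $\kappa\in[P,P^7]$, every minimizer of $E_J(\mu_0t)+\kappa|J|$ equals $J(b)$ for a path $b$ that is $\varepsilon$-optimal at $t$.*

Together, Lemmas 5 and 6 show that Lemma 1 is sharp.

**Theorem 7.** *For infinitely many $N$ there are data with $x_i=i$ and $\delta_i=1$, and a value of $\gamma$, such that at least $N^{c\log N}$ different sets are each the unique optimal discontinuity set for some $p$.*

*Remark 1.* Multiplying these data by a large factor makes unit noise negligible. Some dependence on the signal-to-noise ratio is therefore necessary in Theorem 3.

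### 3.3 Hardness of tuning

Held-out points near a corridor can check the position of its break. Two short groups of further points force any parameter pair with a small score into the range covered by Lemma 6. This yields a lower bound for minimization over the *whole* parameter plane.

We use the exponential time hypothesis (ETH). It implies that 3-colourability of graphs with $v$ vertices cannot be decided in time $2^{o(v)}$ (Impagliazzo, Paturi and Zane, 2001).

**Theorem 8.** *Assume ETH and fix $m\ge1$. No algorithm whose running time is $N^{o(\log N)}$ times a polynomial in the bit length computes a number between $\inf\mathrm{CV}$ and $2^N\inf\mathrm{CV}$. This holds in each of the following settings:*

1. *hold-out validation with equidistant training sites and all $\delta_i=1$;*
2. *$K$-fold cross validation for any fixed $K\ge2$, with prescribed folds whose sizes differ by at most one, and with only two values of $\delta_i$.*

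By Theorem 2, the problem is nevertheless not NP-hard, unless all problems in NP have quasi-polynomial algorithms.

## 4 Conclusion and outlook

For smoothing splines with discontinuities, the worst-case number of solutions is $N^{\Theta(\log N)}$. Under ETH, the same holds for the time needed to tune them. Tuning is thus harder than fitting, and the stiffness parameter is responsible. For data with Gaussian noise, exact global tuning takes expected polynomial time and satisfies an oracle inequality.

The exponent in Theorem 3 is large, and we have not implemented the algorithm. Finding the true exponent and an efficient implementation are natural next steps. Two further questions remain. Theorem 8 uses prescribed folds, and we do not know whether random folds alone remove the hardness. Theorem 4 concerns the fits to the training sets, and an analogue for the final fit to all data would be useful.

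## A Supplementary material: proofs

### A.1 Proof of Lemma 1

Let $Z_s$ be defined like $Z$, but using only $j<2^s$. Then $Z_0$ is empty, and $Z_s=Z$ for $s=\lceil\log_2N\rceil$.

Consider a piece of the subdivision given by $Z_s$, and a triple $(l,r,j)$ with $1\le j<2^{s+1}$. In (4) we may take $j',j''<2^s$. Throughout the piece, $J_{l,r,j}$ is therefore one of at most $N$ fixed candidates. The energies of two candidates either agree identically, in which case the tie rule orders them independently of $p$, or agree at no more than $2N$ points. There are at most $N^2$ pairs of candidates and $N^3$ triples. Thus

$$
1+|Z_{s+1}|\le(1+2N^6)(1+|Z_s|),
$$

which gives the bound on $\nu$.

The same argument computes the table of stage $s+1$ with $N^C$ operations per piece of stage $s$. After each stage we discard every subdivision point at which the table agrees with the tables on both adjacent intervals. Exactly $Z_{s+1}\subset Z$ remains, so every stage starts with fewer than $2\nu$ pieces. ∎

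### A.2 Proof of Theorem 2

Correctness was shown in Sections 2.2 and 2.3. The overlay has at most $2\sum_k\nu_k$ pieces. On each piece there are at most $KN^2\le N^3$ thresholds (5), each of degree at most $2N$. So there are at most $N^C$ cells over each piece. On a cell the score has degree at most $2KN$. This proves the operation count.

Now let the input be rational. Every polynomial whose roots are needed is formed directly, by (3), from at most $\max(4,K)$ discontinuity sets. Its degree and coefficient length are thus polynomial in the input length, regardless of the stage. Isolating and comparing the roots of such polynomials takes polynomial time. So does comparing the values of such rational functions at these roots (Basu, Pollack and Roy, 2006). Lemma 1 completes the proof. ∎

### A.3 Proof of Theorem 3

**(1) Conditioning of the matrices.** Rescaling $x$, or rescaling $y$ and $\delta$ jointly, only reparametrizes $p$ and does not change $\nu$. So we may assume that $1\le x_{i+1}-x_i\le\Lambda$, that $1\le\delta_i\le\Lambda$, and that $|g(x_i)|\le\Lambda^2$. Then the entries of $\Delta$ are bounded by $m!$, and $0\le M_b\le1$. Hence $\|S\|$, $\|R\|$ and $\mathbb E\|u\|^2$ are at most $\Lambda^C$.

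By $m$-fold summation, every $v\in\mathbb R^{N-m}$ can be written as $\Delta y^\circ$ with $\|y^\circ\|\le\Lambda^C\|v\|$. A sum $f^\circ$ of disjoint smooth bumps interpolates $y^\circ$ with $\|(f^\circ)^{(m)}\|_{L^2}\le C\|y^\circ\|$. Now

$$
\|v\|^2=\langle\Delta^Tv,y^\circ\rangle=\int\Big(\sum_bv_bM_b\Big)(f^\circ)^{(m)} .
$$

The Cauchy–Schwarz inequality shows that $v^TSv$ and $v^TRv$ are at least $\Lambda^{-C}\|v\|^2$.

Consequently all eigenvalues of all matrices $T(p)_{AA}$ lie in $[\Lambda^{-C},\Lambda^C]$, and $T(p)_{AA}^{-1}$ is $\Lambda^C$-Lipschitz on $[0,1]$. Each $e_J$, and so each $F_{l,r,j}$, has supremum and Lipschitz constant at most $\Lambda^C\|u\|^2$. Since $u$ is Gaussian with covariance $S$, the conditional density of $u_b$ given the other coordinates is at most $\|S^{-1}\|^{1/2}\le\Lambda^C$.

**(2) An equation for the points of $Z$.** Suppose that $J_{l,r,j}$ is not locally constant at $p$. Then two of the optimal sets at $p$ have different index sets $A$. Otherwise all optimal sets would have the same energy function by (3), and they would be exactly the optimal sets in a neighbourhood of $p$.

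Choose optimal sets $J,J'$ and an index $b\in A(J)\setminus A(J')$. Let $I=\{l':r'\}$ be the segment of $J$ that contains $\{b:b+m\}$. Let $q\in J'$ satisfy $b\le q<b+m$. Parts of an optimal set are optimal for their numbers of breaks. Hence, for suitable $j_1,\dots,j_4$,

$$
e_I(p)=F_{l,q,j_1}(p)+F_{q+1,r,j_2}(p)-F_{l,l'-1,j_3}(p)-F_{r'+1,r,j_4}(p), \tag{6}
$$

where terms for empty intervals are zero. None of the four intervals on the right contains $\{b:b+m\}$. So the right-hand side, which we call $D(p)$, does not involve $u_b$. There are at most $N^{10}$ choices of $(l,r,l',r',b,q,j_1,\dots,j_4)$.

**(3) Counting the solutions.** Fix one such choice, and let $u'$ consist of the coordinates of $u$ other than $u_b$. Completing the square gives

$$
e_I(p)=a(p)\big(u_b-\phi(p)\big)^2+e^\circ(p).
$$

Here $a(p)\in[\Lambda^{-C},\Lambda^C]$ is a diagonal entry of the inverse matrix in (3), and $\phi$ and $e^\circ$ depend on $u$ only through $u'$. Put $h=(D-e^\circ)/a$. Every solution of (6) satisfies $u_b=\phi_+(p)$ or $u_b=\phi_-(p)$, where

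$$
\phi_\pm=\phi\pm\sqrt{\max(h,0)} .
$$

These continuous functions are determined by $u'$.

By (1) above, the total variations on $[0,1]$ satisfy $\mathrm{TV}(\phi)\le\Lambda^C\|u\|$ and $\mathrm{TV}(h)\le\Lambda^C\|u\|^2$. On each of the $\nu$ components of $(0,1)\setminus Z$, the function $h$ is rational of degree at most $6N$. So $h$ has at most $CN\nu$ monotone pieces. On each piece, the variation of $\sqrt{\max(h,0)}$ is at most the square root of the variation of $h$. The Cauchy–Schwarz inequality gives

$$
\mathrm{TV}(\phi_\pm)\le\mathrm{TV}(\phi)+\sqrt{CN\nu\,\mathrm{TV}(h)}\le\Lambda^C\|u\|\sqrt\nu . \tag{7}
$$

For a continuous function $\psi$ on $[0,1]$ we have $\int\#\{p:\psi(p)=v\}\,dv=\mathrm{TV}(\psi)$ (Banach, 1925). We condition on $u'$ and use the density bound for $u_b$. The expected number of solutions of (6) is then at most $\Lambda^C\,\mathbb E[\mathrm{TV}(\phi_+)+\mathrm{TV}(\phi_-)]$. Since (7) holds for every $u$, this is at most

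$$
\Lambda^C\,\mathbb E\big[\|u\|\sqrt\nu\big]\le\Lambda^C\big(\mathbb E\|u\|^2\big)^{1/2}(\mathbb E\nu)^{1/2} .
$$

Summing over all choices yields $\mathbb E\nu\le1+\Lambda^C\sqrt{\mathbb E\nu}$. Lemma 1 shows that $\mathbb E\nu$ is finite, so $\mathbb E\nu\le\Lambda^C$.

Every training set satisfies the assumptions with $\Lambda^2$ in place of $\Lambda$. Theorem 2 now gives the bound on the expected number of operations. ∎

### A.4 Proof of Theorem 4

Write $\theta=(p,\gamma)$. Let $h_k(\theta)$ be the vector with entries $(\hat f^{-k}_\theta(x_i)-g(x_i))/\delta_i$ for $i\in V_k$. Then

$$
N\,\mathrm{CV}(\theta)=\sum_k\|\xi_{V_k}\|^2+N\mathcal L(\theta)-2\sum_k\langle\xi_{V_k},h_k(\theta)\rangle .
$$

Let $Y_k=\sup_\theta|\langle\xi_{V_k},h_k(\theta)\rangle|/\|h_k(\theta)\|$, with $0/0=0$, and let $Y^2=\sum_kY_k^2$. The last sum above has modulus at most $Y\sqrt{N\mathcal L(\theta)}$. Comparing $\hat\theta$ with an arbitrary $\theta$ and completing squares gives

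$$
\sqrt{N\mathcal L(\hat\theta)}\le\sqrt{N\inf_\theta\mathcal L(\theta)}+2Y+1 .
$$

By Minkowski's inequality, it suffices to prove $\mathbb EY_k^2\le C\log^2N$.

Condition on training set $k$, which is independent of $\xi_{V_k}$. At most $2N\nu_k$ discontinuity sets occur. For each of them, $h_k$ is a scalar multiple of a vector of polynomials in $p$ of degree at most $N$. If this vector is not identically zero, we cancel common factors and normalize it. We obtain a smooth curve on the unit sphere that meets almost every hyperplane through the origin at most $N$ times. By Crofton's formula, its length is at most $\pi N$.

Up to sign, all directions of $h_k(\theta)$ are therefore within $N^{-1/2}$ of a set of at most $CN^{5/2}\nu_k$ unit vectors. Thus $Y_k$ is at most $N^{-1/2}\|\xi_{V_k}\|$ plus the largest modulus of that many standard normal variables. Its conditional second moment is at most $C\log(N\nu_k)$, and Lemma 1 finishes the proof. ∎

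### A.5 Proof of Lemma 5

**(1) Links and words.** Put $B=16n$. A *link* is a run of $n$ consecutive steps $s_1,\dots,s_n$. It has a *level* $j\in\{1,\dots,k+1\}$ and a *target*

$$
\tau=c_0+c_1t+\sum_{i<j}\varphi_i(d_i),\qquad\varphi_i(0)=0,
$$

which is a function of $t$ and of digits $d_i\in\{0,\dots,n\}$. A link *shows* the digit $d$ if exactly its first $d$ steps equal one. A *standard* link of level $j\le k$ has the target

$$
\tau_j=B^j\Big(t-\sum_{i<j}d_iB^{-i}\Big).
$$

Let $W_0$ be the empty word. The word $W_j[\tau]$ consists of a copy of $W_{j-1}$, a link of level $j$ with target $\tau$, and another copy of $W_{j-1}$. Put $W_j=W_j[\tau_j]$. In a *mirrored* word, every step $s$ is read as $1-s$ and every height $b_i$ as $i-b_i$. All definitions apply to mirrored words after this substitution.

A *test* $(\tau,\tau')$ of level $j$ is $W_j[\tau]$ followed by a mirrored $W_j[\tau']$. We concatenate the following tests:

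- For each $j\le k$, the *margin test* $(\tau_j-\frac14,\ \tau_j+\frac14)$ of level $j$.
- For all $i<j\le k$ and all non-adjacent $v,v'\in\{0,\dots,n\}$, the *edge test* $(\mathbf 1[d_i=v]+\mathbf 1[d_j=v']-1,\ 0)$ of level $k+1$. Here $0$ is adjacent to nothing, and no vertex is adjacent to itself.

Let $M$ be the total length. At the end of each test we put the checkpoint $(i,i/2)$.

A path is *consistent below $j$* if there are digits $d_1,\dots,d_{j-1}$ such that every standard link of level $i<j$ shows $d_i$. Such a path rises over a test of level $j$ by half the length of the test if and only if the two central links have equally many ones.

**(2) Charges.** To each link of level $j$ we attach an edge cost, affine in $t$, which we call its *charge*. On paths that are consistent below $j$ it will equal

$$
\sum_{q=1}^n\big(q-\tfrac12-\tau\big)s_q+(\text{a function of }d_1,\dots,d_{j-1}). \tag{8}
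$$

The terms $(q-\frac12-c_0-c_1t)s_q$ are already edge costs. It remains to produce $-r\varphi_i(d_i)$ for each $i<j$, where $r=\sum_qs_q$.

Choose a link of level $i$ in $W_{j-1}$. In the left copy of $W_{j-1}$, if its $q$-th step goes up from height $b$, charge $b(\varphi_i(q)-\varphi_i(q-1))$. In the right copy, use the same rule with the opposite sign. On a consistent path, corresponding heights in the two copies differ by $\rho+r$, where the rise $\rho$ of $W_{j-1}$ depends only on $d_1,\dots,d_{j-1}$. The total is $-(\rho+r)\varphi_i(d_i)$, which proves (8).

Let $\Psi_j$ be the sum of the charges of all links of level $j$. Let $Q\ge1$ be the least integer that is at least $t_*$ times the sum of the moduli of all coefficients in all charges. Put $\eta=1/(100Q)$, and define

$$
\alpha+t\beta=\sum_{j=1}^{k+1}\eta^j\Psi_j,\qquad\varepsilon=\eta^{k+2}.
$$

Then $\alpha$ and $\beta$ have norm at most one, and $\sum_j|\Psi_j|\le Q$ for $0\le t\le t_*$. The bounds on the length and on the construction time are immediate.

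**(3) Forced steps.** Let a path be $\varepsilon$-optimal at $t\in[0,t_*]$ and consistent below $j$. We claim that in every link of level $j$,

$$
s_q=1\ \text{ if }\ q-\tfrac12-\tau\le-\tfrac18,\qquad s_q=0\ \text{ if }\ q-\tfrac12-\tau\ge\tfrac18 . \tag{9}
$$

Suppose not, and flip the offending step. The new path is still consistent below $j$. By (8), $\Psi_1,\dots,\Psi_{j-1}$ are unchanged and $\Psi_j$ decreases by at least $1/8$. The higher levels change the cost by at most $2Q\eta^{j+1}=\eta^j/50$. So the cost decreases by more than $\varepsilon$, a contradiction.

**(4) The first assertion.** Let $t=t_d$, and suppose that an $\varepsilon$-optimal path is consistent below $j\le k$ with the digits $d_1,\dots,d_{j-1}$. Then $\tau_j\in[d_j,d_j+\frac18]$. By (9), all links of level $j$ show $d_j$, including the central links of the margin test. By induction this holds for all $j\le k$.

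The targets of level $k+1$ lie in $\{-1,0,1\}$. By (9), such a link shows $1$ if its target is $1$, and $0$ otherwise. So the path is unique, and it determines $d$. If $d$ is a clique, no target of level $k+1$ equals $1$, and the path passes all checkpoints.

**(5) The second assertion.** Let an $\varepsilon$-optimal path pass all checkpoints, and suppose that it is consistent below $j\le k$. If $|q-\frac12-\tau_j|<\frac18$ for some $q\in\{1,\dots,n\}$, then by (9) the central links of the margin test show $q-1$ and $q$. This contradicts the checkpoints.

Hence (9) determines all steps of the standard links of level $j$, and these links show a common digit $d_j$. By induction the path is consistent below $k+1$. If $d_i$ and $d_j$ were not adjacent for some $i<j$, the central links of the corresponding edge test would show $1$ and $0$. This again contradicts the checkpoints. So $d_1,\dots,d_k$ form a clique. ∎

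### A.6 Proof of Lemma 6

We use the kernel form of the smoothing spline (Wahba, 1990). Let

$$
G(x)=\frac{(-1)^m|x|^{2m-1}}{2(2m-1)!},
$$

and write $G$ also for the matrix $(G(x_i-x_j))$. On a segment, let $\Pi$ be the orthogonal projection onto polynomials of degree less than $m$, and let $\Pi^\perp=\mathrm{Id}-\Pi$. The matrix $\Pi^\perp G\Pi^\perp$ is positive definite on the range of $\Pi^\perp$, and its norm is at most $N^{2m}$. The residual $r=y-f$ and the spline satisfy

$$
r=(\mathrm{Id}+\mu\Pi^\perp G\Pi^\perp)^{-1}\Pi^\perp y,\qquad f=(\text{polynomial of degree}<m)+\mu\sum_ir_iG(\cdot-x_i). \tag{10}
$$

The energy of the segment is $\langle r,y\rangle$. Thus $E_J(0)$ is the residual sum of squares of the piecewise polynomial fit. Let $Q_J$ be the sum of $\langle\Pi^\perp y,G\Pi^\perp y\rangle$ over the segments. Then

$$
0\le E_J(0)-E_J(\mu)\le\mu N^{2m}E_J(0),\qquad|E_J(\mu)-E_J(0)+\mu Q_J|\le\mu^2N^{4m}E_J(0). \tag{11}
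$$

Put $w=M(2M+3)$ and $L=w^{3C_0}$. The integer $C_0$ depends only on $m$ and is chosen last. We write $O^*(X)$ for a quantity of modulus at most $w^CX$, where $C$ does not depend on $C_0$. In particular, $O^*(L^{-1/3})$ can be made as small as we like.

**(1) Longer paths.** Replace the $i$-th step $s_i$ of $b$ by the following *round* of $2M+3$ steps:

$$
s_i,\quad\mathbf 1[b_i\ge1],\ \mathbf 1[b_i<1],\ \dots,\ \mathbf 1[b_i\ge M],\ \mathbf 1[b_i<M],\quad0,\ 0 .
$$

We call the resulting paths $a(b)$ of length $w$ *routed*. After any given step of round $i$, the height is a strictly increasing function of $b_i$. So two routed paths that meet can be spliced into a routed path. Call an edge *legal* if it occurs in some routed path. Then a sequence $a\in\{0,\dots,w\}^{w+1}$ is routed if and only if all its edges are legal. We regard $\alpha$ and $\beta$ as costs on the legal first edges of the rounds, and as zero elsewhere.

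Call a function on $\{0,\dots,w\}^2$ *separable* if it has the form $\zeta^-(a)+\zeta^+(a')$. For each function $\zeta$, there is a unique separable function $\bar\zeta$ that agrees with $\zeta$ whenever $a'-a\in\{0,1\}$. To find it, set $\zeta^-(0)=0$ and solve along $(0,0),(0,1),(1,1),(1,2),\dots$. The maps $\zeta\mapsto\zeta^\pm$ are linear and have norm at most $2w+1$ in the maximum norm.

On routed paths, every edge cost is therefore a sum of functions $\psi(b_i)$. We have $\psi(b_i)=\psi(0)+\sum_{v=1}^i(\psi(v)-\psi(v-1))\mathbf 1[b_i\ge v]$, and these indicators are steps of $a(b)$. So there is a linear map $\mathcal K$ of norm $O^*(1)$ such that, for every edge cost $\zeta$,

$$
\zeta(a)=\mathrm{const}+\sum_{i=1}^w(\mathcal K\zeta)_i\,s_i\qquad\text{for all routed }a . \tag{12}
$$

Here and below, $s_i=a_i-a_{i-1}$.

**(2) The signal.** Take blocks $\mathcal B_0,\dots,\mathcal B_{w+1}$ of $2\ell+1$ sites each, where $\ell=2mL$. Between $\mathcal B_i$ and $\mathcal B_{i+1}$ put a corridor $\mathcal C_i$ of $w$ sites. This defines $N$.

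In coordinates centred on a block, let $z$ have the value $(-1)^q\binom mq$ at the site $(2q-m)L$ for $q=0,\dots,m$, and the value zero elsewhere. Then $z$ is orthogonal to polynomials of degree less than $m$. With $\sigma_i=(-1)^i$, put

$$
y=\sigma_i+\theta_iz\ \text{ on }\mathcal B_i,\qquad y=\eta\ \text{ on the corridors}.
$$

We set $\theta_0=\theta_{w+1}=0$. The vector $\eta$ is chosen in step (3), and the remaining $\theta_i$ in step (4).

A set is *regular* if it has exactly one break in each corridor, the two end positions included, and no other breaks. Let $a_i\in\{0,\dots,w\}$ be the number of sites of $\mathcal C_i$ to the left of the break. If both $m$ and $i$ are odd, count the sites to the right instead. We denote this set by $J[a]$ and put $J(b)=J[a(b)]$.

For $1\le i\le w$, the segment containing $\mathcal B_i$ has $n_i^-$ corridor sites on its left and $n_i^+$ on its right. Our convention gives

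$$
n_i^++(-1)^mn_i^-=\begin{cases}w+s_i,&m\text{ even},\\(-1)^is_i,&m\text{ odd}.\end{cases} \tag{13}
$$

On the segment containing $\mathcal B_i$, write $y=\sigma_i+\theta_iz+\chi_i$. The vector $\chi_i$ equals $\eta-\sigma_i$ on the corridor sites and zero on the block. Hence $\Pi^\perp y=\theta_iz+\Pi^\perp\chi_i$, and these two terms are orthogonal.

**(3) The constant costs.** With $H_i=\|\Pi\chi_i\|^2$, we have

$$
E_{J[a]}(0)=\sum_i\theta_i^2\|z\|^2+\sum_i\|\chi_i\|^2-\sum_iH_i . \tag{14}
$$

Increasing $a_i$ by one moves one site $x$ to a segment with the opposite sign $\sigma$. This changes $\sum_i\|\chi_i\|^2$ by $\pm4\eta(x)$. So

$$
\sum_i\|\chi_i\|^2=\mathrm{const}+\sum_{i=0}^w\pi_i(a_i),\qquad\pi_i(0)=0,
$$

where "const" means independent of $a$. The correspondence between $\eta$ and $\pi$ is a linear bijection, and $\|\eta\|_\infty\le\|\pi\|_\infty$.

Let $\Gamma(s,s')=\sum_{q<m}(q+\frac12)\mathrm P_q(s)\mathrm P_q(s')$, where $\mathrm P_q$ are the Legendre polynomials. Comparing sums over the segment with integrals over $[-\ell,\ell]$ gives

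$$
\Pi(x,x')=\ell^{-1}\Gamma(x/\ell,x'/\ell)+O^*(L^{-2}).
$$

We have $\Gamma(1,1)=\Gamma(-1,-1)=m^2/2$ and $\Gamma(1,-1)=(-1)^{m-1}m/2$. If $\eta=O^*(L^{-1})$, it follows that for $1\le i\le w$,

$$
H_i=\frac{(m^2+m)\big((n_i^-)^2+(n_i^+)^2\big)-m\big(n_i^++(-1)^mn_i^-\big)^2}{2\ell}+O^*(L^{-2}).
$$

By (13), the main term is a separable function of $(a_{i-1},a_i)$ minus $s_i(s_i-1)/(4L)$. Therefore

$$
\bar H_i-H_i=\frac{s_i(s_i-1)}{4L}+O^*(L^{-2}). \tag{15}
$$

The left-hand side is exactly zero when $s_i\in\{0,1\}$.

Put $\lambda=\mu_0L^{2m-1}\le L^{-6}$ and $\zeta_i=\lambda\alpha_i+L^{-2}\mathbf 1[\text{the edge is illegal}]$. We want to achieve

$$
\sum_{i=0}^w\pi_i(a_i)=\mathrm{const}+H_0+H_{w+1}+\sum_{i=1}^w(\bar H_i+\bar\zeta_i).
$$

The right-hand side is a sum of functions of single coordinates $a_i$. Normalized to vanish at zero, these functions form a vector $\Phi(\pi)$, which depends on $\pi$ through $\eta$.

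Each $H_i$ is a quadratic form in at most $2w$ entries of $\chi_i$, with coefficients $O(1/L)$. On the ball $\|\pi\|_\infty\le1$, both $\Phi$ and its Lipschitz constant are thus $O^*(L^{-1})$. So $\Phi$ is a contraction, and its fixed point is $O^*(L^{-1})$, as required for (15). Iteration with rounding converges geometrically. In polynomial time it gives a rational $\eta=O^*(L^{-1})$, independent of $\theta$, such that

$$
\Big|E_{J[a]}(0)-E_*-\sum_{i=1}^w(\bar H_i-H_i+\bar\zeta_i)\Big|\le\frac{\lambda\varepsilon}8\qquad\text{for all }a,
$$

where $E_*$ does not depend on $a$.

If some $s_i\notin\{0,1\}$, the sum is at least $1/(2L)-O^*(L^{-2})$ by (15). Otherwise it equals $\sum_i\zeta_i$. Hence

$$
|E_{J(b)}(0)-E_*-\lambda\alpha(b)|\le\frac{\lambda\varepsilon}8,\qquad E_{J[a]}(0)\ge E_*+\frac1{2L^2}\ \text{ if }a\text{ is not routed}. \tag{16}
$$

**(4) The slopes.** For a regular set,

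$$
Q_{J[a]}=\sum_i\Big(\theta_i^2\langle z,Gz\rangle+2\theta_i\langle\chi_i,\Pi^\perp Gz\rangle+\langle\Pi^\perp\chi_i,G\Pi^\perp\chi_i\rangle\Big).
$$

The first term is independent of $a$. The last is independent of $\theta$. It is $O^*(L^{2m-1})$, because $\|\Pi^\perp\chi_i\|_1=O(w)$ and the segment has length $O(L)$.

For the middle term, write $(Gz)(x)=\ell^{2m-1}h(x/\ell)$, where

$$
h(s)=\sum_{q=0}^m(-1)^q\binom mq\,G\Big(s-\frac{2q-m}{2m}\Big).
$$

The function $h$ is locally Lipschitz and satisfies $h(-s)=(-1)^mh(s)$. Its derivative $h^{(m)}$ is a nonzero multiple of a B-spline supported in $[-\frac12,\frac12]$. Put

$$
\omega=h(1)-\int_{-1}^1\Gamma(1,s)h(s)\,ds .
$$

We claim that the rational number $\omega$ is not zero. Integrate $\int_{-1}^1(1+s)^m(1-s)^{m-1}h^{(m)}(s)\,ds$ by parts $m$ times. The result is $2^m(m-1)!\,h(1)$ plus the integral of $h$ against a polynomial of degree less than $m$. As a functional of $h$, this expression annihilates polynomials of degree less than $m$. So it equals $2^m(m-1)!\,\omega$. The original integrand has one sign and is not identically zero, which proves the claim.

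Comparing sums with integrals again, we get $\Pi^\perp Gz=\ell^{2m-1}(\omega+O^*(L^{-1}))$ on the right corridor sites. On the left ones the same holds with $(-1)^m\omega$. By (13),

$$
-L^{1-2m}Q_{J[a]}=\mathrm{const}+U(a)+\sum_{i=1}^w\vartheta_i\big(s_i+\rho_i(a_{i-1},a_i)\big),\qquad\vartheta_i=\pm2\omega(2m)^{2m-1}\theta_i .
$$

Here $U$ is an edge cost of norm $O^*(1)$, and $\rho_i=O^*(L^{-1})$. Both are rational and independent of $\theta$. We choose $\vartheta$ as the solution of the linear system

$$
\vartheta+\mathcal K\big((\vartheta_i\rho_i)_i\big)=\mathcal K(\beta-U).
$$

Its matrix is the identity plus a matrix of norm $O^*(L^{-1})$. So the solution exists, and $\theta=O^*(1)$. By (12),

$$
-Q_{J(b)}=\mathrm{const}+L^{2m-1}\beta(b). \tag{17}
$$

By (14) and (16), $E_*=O^*(1)$. Fix $P=w^{C_1}\ge E_*+1$, where $C_1$ is large and independent of $C_0$.

**(5) All minimizers are regular.** Let $\mu=\mu_0t$ with $t\le t_*$, so that $\mu N^{2m}\le L^{-5}$. Let $\kappa\in[P,P^7]$, and let $J$ be a minimizer. Comparison with any $J(b)$ gives

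$$
E_J(\mu)+\kappa|J|<\kappa(w+2).
$$

Thus $|J|\le w+1$, and $E_J(0)=O^*(1)$ by (11).

Put $L'=L^{1/3}$, and suppose that $J$ has no break within distance $mL'$ of some corridor. Consider arithmetic progressions of $m+1$ sites with spacing $L'$, whose last site lies in the block to the right of this corridor and whose other sites lie in the block to its left. There are $L'-w$ such progressions. They are disjoint, avoid the spikes, and lie in one segment. On each of them the $m$-th difference of $y$, and hence of the polynomial residual, is $\pm2$. So $E_J(0)\ge4^{1-m}(L'-w)$, which is impossible for large $C_0$.

Hence $J$ has exactly one break near each corridor and no others. Suppose that $n_0$ block sites are assigned to the segment of a neighbouring block. Formula (14) remains valid, with $\chi_i=-2\sigma_i$ on these sites. Moreover, $H_i\le C\|\chi_i\|_1^2/L=O^*(L^{-1/3})$. Therefore

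$$
E_J(0)=\sum_i\theta_i^2\|z\|^2+w(w+1)+4n_0+O^*(L^{-1/3}).
$$

The same formula holds for $J(b)$ with $n_0=0$. By (11), optimality forces $n_0=0$, so $J$ is regular.

**(6) Conclusion.** By (11) and (16), a regular set that is not routed has larger energy than every $J(b)$. So $J=J(b)$ for some $b$. By (11), (16) and (17),

$$
E_{J(b)}(\mu_0t)=\mathrm{const}+\lambda\big(\alpha(b)+t\beta(b)\big)
$$

up to an error of at most $\lambda\varepsilon/8+\mu_0^2t_*^2N^{4m}P\le\lambda\varepsilon/4$. The constant does not depend on $b$. Hence $b$ is $\varepsilon$-optimal at $t$. ∎

### A.7 Proof of Theorem 7

Apply Lemma 5 to any graph on $n\ge4$ vertices, with $k=\lceil\log_2n\rceil$ and $t_*=1$. Then apply Lemma 6. We obtain data of length $N$, where $n\le N\le n^C$.

Put $\gamma=P\mu_0$. Each $t_d$ lies in $[1/(16n),1]$. For $\mu=\mu_0t_d$ we therefore have

$$
\kappa=\gamma/p=P(1+\mu)/t_d\in[P,32nP]\subset[P,P^7].
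$$

The two lemmas show that the minimizer is unique and that it differs for different $d$. This gives $n^k\ge N^{c\log N}$ sets. ∎

### A.8 Proof of Theorem 8

We reduce the $k$-clique problem to the minimization of (2). Let $M$ be as in Lemma 5, and let $N$ and $P$ be as in Lemma 6. These numbers do not depend on $t_*$, so we may apply both lemmas with $t_*=8^N$. We keep the notation of Section A.6, and we may assume that $N$ is large. The final instance will have $N'\le3N$ points.

**(1) Training data.** To the signal of Lemma 6 append two groups $\mathcal A_1,\mathcal A_2$, each of $m+1$ consecutive integer sites. Let $z^\circ=((-1)^q\binom mq)_{q=0}^m$. Put

$$
y=P^3+Pz^\circ\ \text{ on }\mathcal A_1,\qquad y=2P^3\ \text{ on }\mathcal A_2 .
$$

We call the midpoints immediately before $\mathcal A_1$ and $\mathcal A_2$ the *junctions*.

**(2) Test data.** For a checkpoint $(i,v)$, consider the time between the last two steps of round $i$. If $b_i=v$, the routed path has height $v+iM$ at this time and at both adjacent times. This determines one break of $J(b)$ and the two segments next to it. Conversely, if $J(b)$ contains this break, then $b_i=v$. We call it a *checkpoint break*. The checkpoint at time $M$ also determines the last segment of $J(b)$.

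Let $f^*$ be the least squares polynomial of degree less than $m$ on each of these segments, on $\mathcal A_1$ and on $\mathcal A_2$. It can be computed without knowing $b$. It equals $P^3$ on $\mathcal A_1$, and it is $\sigma_i+O^*(L^{-1})$ on the segment containing $\mathcal B_i$. So it jumps by at least one at each checkpoint break and at both junctions.

Mark the unit intervals between adjacent sites that contain a checkpoint break, and all unit intervals in $[N,N+2m+2]$. In the interior of each half of each marked interval, place $2m$ equally spaced test points with the values of $f^*$. Let $\mathrm{Err}(\mu,\kappa)$ be the sum of the squared test errors of the fit to the training data.

**(3) A clique gives a small error.** Let $d$ be a clique. Take $\mu=\mu_0t_d$ and $\kappa=P^3$, and let $J$ be a minimizer.

The set consisting of any $J(b)$ and the two junctions has $w+3$ breaks and energy at most $P+4^mP^2<\kappa$. Hence $|J|\le w+3$ and $E_J(0)\le P^4$. As in step (5) of Section A.6, $J$ has a break near each of the $w+1$ corridors.

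A segment with more than $m$ sites cannot cross a junction. Otherwise it would contain $m+1$ consecutive sites whose $m$-th difference has modulus at least $P^3/2$, which gives $E_J(0)\ge cP^6$. A junction without a break therefore lies inside a segment of at most $m$ sites. Since both groups have $m+1$ sites, this requires at least three breaks in addition to those near the corridors, and there are too few breaks for that. So $J$ contains both junctions and has no break inside $\mathcal A_1$ or $\mathcal A_2$.

The part of $J$ in $\{1:N\}$ is optimal for the original signal. By Lemmas 5 and 6, it is $J(b)$ for a path that passes all checkpoints. On each segment used to define $f^*$, equation (10) shows that $f-f^*$ is $\mu\sum_ir_iG(\cdot-x_i)$ minus the least squares polynomial of this function. Thus $|f-f^*|\le\mu_0N^C$ at the test points. For a suitable integer constant $C_2$,

$$
\mathrm{Err}(\mu,\kappa)\le\varepsilon_1^2,\qquad\varepsilon_1=\mu_0N^{C_2}.
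$$

**(4) A small error gives a clique.** Put $\varepsilon_2=4^N\varepsilon_1$. Suppose that $\mathrm{Err}(\mu,\kappa)\le\varepsilon_2^2$ for some $\mu,\kappa>0$. By the choice of $t_*$ and $\mu_0$, both $\varepsilon_2$ and $\varepsilon_2/(\mu_0t_*)$ tend to zero as $N$ grows.

On each half of a marked interval, $f-f^*$ is a polynomial of degree less than $2m$. It is bounded by $\varepsilon_2$ at $2m$ equally spaced points, and hence by $C\varepsilon_2$ on the whole half. So the fit jumps at both junctions and at all checkpoint breaks.

A break inside $\mathcal A_1$ would make the fit interpolate the data there, which is incompatible with $|f-P^3|\le C\varepsilon_2$. So $\mathcal A_1$ is a segment. Put $g_0=\langle z^\circ,Gz^\circ\rangle/\|z^\circ\|^2>0$. On $\mathcal A_1$, equation (10) gives

$$
f-P^3=\frac{\mu g_0}{1+\mu g_0}\,Pz^\circ .
$$

It follows that $\mu\le C\varepsilon_2\le\mu_0t_*$.

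Adding a break inside $\mathcal A_1$ would remove all its energy. Optimality therefore gives

$$
\kappa\ge\frac{P^2\|z^\circ\|^2}{1+\mu g_0}\ge P .
$$

Deleting the break at the second junction, and fitting zero on both groups, cannot lower the functional either. This gives

$$
\kappa\le\sum_{i\in\mathcal A_1\cup\mathcal A_2}y_i^2\le P^7 .
$$

Lemma 6 now applies to the part of the minimizer in $\{1:N\}$. This part is $J(b)$ for a path that is $\varepsilon$-optimal at some $t\le t_*$. It contains all checkpoint breaks, so $b$ passes all checkpoints. By Lemma 5 the graph has a $k$-clique.

Thus $\inf\mathrm{Err}\le\varepsilon_1^2$ if there is a clique, and $\inf\mathrm{Err}\ge16^N\varepsilon_1^2$ otherwise. The ratio exceeds $2^{N'}$. This completes the reduction for hold-out validation.

**(5) $K$ folds.** Distribute the training sites evenly over $V_2,\dots,V_K$, and let $V_1$ consist of the test points. There are only $O^*(1)$ of these. To equalize the fold sizes, add further test points with the values of $f^*$ in the last marked half interval, keeping all sites at least $N^{-2}$ apart. Steps (3) and (4) remain valid. Give the points of $V_1$ the error level $\delta_i=1/\Omega$, where $\Omega\ge1$ is an integer. The first fold then contributes $\Omega^2\,\mathrm{Err}$ to $N'\,\mathrm{CV}$.

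We bound the other folds at the parameters of step (3), independently of $\Omega$. Interpolation by disjoint bumps shows that $E_J(\mu)\le N^C/\mu$ for every training set and every $J$. So the residuals are at most $N^C\mu^{-1/2}$, and $\int(f^{(m)})^2\le N^C$. On a segment with at least $m$ sites, the values at $m$ sites and the derivative $f^{(m)}$ then bound $|f|$ by $N^C\mu^{-1/2}$ on the whole data range. On shorter segments, the interpolating polynomial is bounded by $N^C$.

Since $\mu\ge\mu_0/(16n)$, the other folds contribute at most $N^C/\mu_0$. Choose $\Omega$, of polynomial bit length, so that this is at most $\Omega^2\varepsilon_1^2$. Then $N'\inf\mathrm{CV}\le2\Omega^2\varepsilon_1^2$ if there is a clique, and $N'\inf\mathrm{CV}\ge16^N\Omega^2\varepsilon_1^2$ otherwise. The ratio again exceeds $2^{N'}$.

**(6) Running time.** Take an instance of 3-colourability with $v$ vertices. Split the vertices into $k=\lceil\sqrt v\,\rceil$ groups of size at most $k$. Form a graph whose vertices are the proper colourings of single groups. Join two of them if they belong to different groups and are compatible. This graph has $n\le k3^k$ vertices, and it has a $k$-clique exactly if the instance is 3-colourable.

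Our reduction has running time, size and bit length $2^{O(\sqrt v)}$. An algorithm as in the theorem would therefore decide 3-colourability in time $2^{o(v)}$, contrary to ETH. ∎
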